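\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\title{Symmetric Capacity of X Networks with\\ Simplex Coverage in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an X network, every source has an independent message for each receiver that hears it. In the associated index coding problem, a receiver knows the messages of the sources that it does not hear. The symmetric capacity is known when the nodes lie on a ring and each source reaches $L$ consecutive receivers. We determine it in every dimension $d$ when each source covers a lattice simplex with $L$ points on an edge. For $d=2$ this is a triangular cluster of hexagonal cells. On every rectangular torus whose sides are at least $L+2d-1$, the capacity is $1/\binom{L+2d-1}{2d}$ per message, and an explicit scalar linear code built from exterior products achieves it. For $d\ge 2$ and $L\ge 2$, orthogonal access loses at least a fixed fraction of this capacity, depending only on $d$. We also obtain the asymptotic capacity of dense equidistributed networks with simplex coverage.
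\end{abstract}

\section{Introduction and Background}
\label{sec1}

In index coding, introduced by Birk and Kol \cite{BK}, one transmitter holds a set of independent messages and broadcasts a function of them over a noiseless channel. Each receiver has to recover its wanted messages from this codeword and from the messages that it already knows, called its side-information. Let every message take values in an alphabet $\mathcal{A}$ and the codeword in an alphabet $\mathcal{A}_P$. The broadcast rate $\beta$ is the infimum of $\log|\mathcal{A}_P|/\log|\mathcal{A}|$ over all finite alphabets and all valid codes, linear or not. The symmetric capacity is $C=1/\beta$ per message.

An \emph{X network} is a bipartite graph between sources and receivers. We write $s\sim r$ if receiver $r$ hears source $s$. There is one message $x_{s,r}$ for each such pair. The want-set and the side-information of receiver $r$ are
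\begin{equation}
\mathcal{W}_r=\{x_{s,r}:s\sim r\},\qquad
\mathcal{K}_r=\{x_{s,r'}:s\not\sim r\}.
\end{equation}
This is the index coding form of a cellular network whose transmitters know only the topology \cite{MCJ,TIM}.

Maleki, Cadambe and Jafar \cite[Theorem 7]{MCJ} considered $M$ sources and $M$ receivers in one dimension, with each source heard by $L$ consecutive receivers. For $M\to\infty$ they proved
\begin{equation}
\label{ring}
C=\frac{2}{L(L+1)},
\end{equation}
using one-to-one alignment of messages. Vaddi and Rajan \cite{VaR} used Adjacent Independent Row (AIR) matrices to solve a family of finite neighboring interference problems, and asked for the capacity of this X network when $M$ is finite. The finite ring is also the delivery problem of cyclic multi-access coded caching when each subfile is stored in one cache. In that form, Reddy and Karamchandani \cite{RK1,RK2} settled special cases and obtained constant-factor bounds. Wan, Wei, Cheng and Caire \cite{WWCC} recently found the optimal delivery for a class of placements containing this one, by determinant-based interference alignment. The value \eqref{ring} for finite $M>L$ is therefore due to them.

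Cellular networks are planar, and much less is known in the plane. Jafar \cite{CBIA} solved square and hexagonal arrays in which a user hears two base stations and wants one message. Yi, Sun, Jafar and Gesbert \cite{YSJG} showed that orthogonal access achieves the whole capacity region of an X network exactly when the graph is chordal bipartite. We know of no earlier counterpart of \eqref{ring} for coverage regions of arbitrary size in two or more dimensions. This paper gives one.

Let $\N=\{0,1,2,\ldots\}$, let $e_i$ be the $i$th unit vector, and let $|a|$ denote the sum of the coordinates of a vector $a$. For integers $d,L\ge1$ put
\begin{equation}
\Delta=\{a\in\N^d:|a|\le L-1\},\quad N=\binom{L+2d-1}{2d}.
\end{equation}
The $(d,L)$ \emph{simplex X network} has a source and a receiver at every point of the lattice $\Z^d$, or of a torus $\Z_{M_1}\times\cdots\times\Z_{M_d}$ with all $M_i\ge L$, and
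\begin{equation}
s\sim r\iff r-s\in\Delta .
\end{equation}
For $d=1$ this is the network of \cite{MCJ}. For $d=2$, draw $e_1$ and $e_2$ at an angle of $60^\circ$. Each source then covers a triangular cluster of $L(L+1)/2$ hexagonal cells. A \emph{finite part} of the lattice network is the network induced by finitely many of its sources and receivers.

\subsection{Contributions}
\begin{itemize}
\item We prove that the $(d,L)$ simplex X network has symmetric capacity $1/N$ on every torus with all $M_i\ge L+2d-1$, and on every finite part of the lattice that contains the sources $-\Delta$ and the receivers $\Delta$ (Theorems \ref{thm1} and \ref{thm2}). In the plane,
\begin{equation*}
C=\frac{24}{L(L+1)(L+2)(L+3)} .
\end{equation*}
The optimal code is scalar, linear and explicit. On finite parts of the plane it exists over every field.

\item We show that the methods that suffice on the infinite line fail for $d\ge2$. Orthogonal access loses a constant factor for all $L\ge2$. So does one-to-one alignment combined with MDS coding, in the sense of fractional local coloring, for all large $L$ (Theorem \ref{thm3}).

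\item We extend the result to nodes that are not on a lattice. For dense equidistributed nodes and any simplex as coverage region, we find the broadcast rate up to a factor $1+o(1)$ (Theorem \ref{thm4}). For other convex coverage regions we obtain bounds only.
\end{itemize}

Section \ref{sec2} presents the algebraic tools and the outer bound. Section \ref{sec3} contains the code, the theorems and two examples. Section \ref{sec4} lists what remains open. The longer proofs are in the appendices.

\section{Exterior Products and Local Independence}
\label{sec2}

An $M\times m$ AIR matrix is a binary matrix in which any $m$ cyclically adjacent rows are linearly independent over every field. It exists for all $M\ge m$ \cite{VaR,VaR3}. We replace its rows by $d$-dimensional subspaces, and we require independence of their exterior products over each neighborhood.

Let $V$ be a vector space of dimension $m$ over a field $\F$. The alternating $j$-linear forms on $V$ are the linear functionals on $\bigwedge^jV$, and they form a space of dimension $\binom mj$. The exterior product of two alternating $d$-linear forms $f$ and $Q$ is the alternating $2d$-linear form
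\begin{equation}
\label{shuffle}
(f\wedge Q)(v_1,\ldots,v_{2d})=\sum_{J}\pm f(v_J)\,Q(v_{J^c}).
\end{equation}
Here $J$ runs over the $d$-subsets of $\{1,\ldots,2d\}$, and the sign is that of the permutation $(J,J^c)$.

\begin{definition}
\label{def1}
An \emph{admissible assignment} for an X network gives vectors $u_{r,1},\ldots,u_{r,d}\in V$ to each receiver $r$ and linear functionals $\phi_{s,1},\ldots,\phi_{s,d}\in V^*$ to each source $s$. With
\begin{equation*}
P_r=u_{r,1}\wedge\cdots\wedge u_{r,d},\qquad
Q_s=\phi_{s,1}\wedge\cdots\wedge\phi_{s,d},
\end{equation*}
the following must hold.
\begin{itemize}
\item[(A1)] If $s\sim r$, then $\phi_{s,h}(u_{r,h'})=0$ for all $h,h'$.
\item[(A2)] For each $s$, the $P_r$ with $s\sim r$ are linearly independent.
\item[(A3)] For each $r$, the $Q_s$ with $s\sim r$ are linearly independent.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lemma1}
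A finite X network with an admissible assignment has a scalar linear index code of length $\binom{m}{2d}$ over $\F$.
\end{lemma}
\begin{proof}
By (A2), for each pair $s\sim r$ there is an alternating $d$-linear form $f_{s,r}$ with $f_{s,r}(P_r)=1$ and $f_{s,r}(P_{r'})=0$ for every other receiver $r'$ that hears $s$. Broadcast the $\binom m{2d}$ coordinates of
\begin{equation}
\label{code}
c=\sum_{s\sim r}x_{s,r}\;f_{s,r}\wedge Q_s .
\end{equation}
Receiver $r$ subtracts the terms of the sources that it does not hear. It then inserts $u_{r,1},\ldots,u_{r,d}$ as the first $d$ arguments of the remaining form. For $s\sim r$, condition (A1) shows that $Q_s$ vanishes whenever one of these vectors is among its arguments. Hence only $J=\{1,\ldots,d\}$ contributes in \eqref{shuffle}, and the receiver obtains
\begin{equation}
\label{decode}
\sum_{s:\,s\sim r}\ \sum_{r':\,s\sim r'}x_{s,r'}f_{s,r'}(P_r)\,Q_s
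=\sum_{s:\,s\sim r}x_{s,r}\,Q_s .
\end{equation}
By (A3), this determines all of $\mathcal{W}_r$.
\end{proof}

When all the vectors and functionals are coordinate ones, \eqref{code} reduces to a subset scheme of the kind used in coded caching \cite{SZG}. Passing from subsets to subspaces by exterior products is an idea of Lov\'asz \cite{Lov}, and determinants are used for alignment on the ring in \cite{WWCC}. The task here is to find a periodic admissible assignment on a $d$-dimensional lattice with $m$ as small as $L+2d-1$. It will come from the next lemma, a form of the independence of the L-bases of geometric design \cite{LG}.

\begin{lemma}
\label{lemma2}
Let $\ell_{i,j}\in\F[z]$, for $1\le i\le d$ and $j\in\N$, be polynomials of degree one such that $\ell_{i,j}$ and $\ell_{i',j'}$ are coprime whenever $i\ne i'$. For $a\in\N^d$ put
\begin{equation*}
\pi_a=\prod_{i=1}^d\prod_{j=0}^{a_i-1}\ell_{i,j}.
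\end{equation*}
Then the elements $\pi_a\wedge z\pi_a\wedge\cdots\wedge z^{d-1}\pi_a$, $a\in\N^d$, are linearly independent in $\bigwedge^d\F[z]$, where $\F[z]$ is regarded as a vector space over $\F$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Our converse is the acyclic bound of \cite{BBJK}, in the following form.

\begin{lemma}
\label{lemma3}
Give each source and each receiver of a finite X network a weight $\kappa\in[0,\infty]$, and let $t\in\R$. Suppose that $\kappa(s)+\kappa(r)\le t$ implies $s\sim r$. Then $\beta$ is at least the number of pairs $(s,r)$ with $\kappa(s)+\kappa(r)\le t$.
\end{lemma}
\begin{proof}
Let $\mathcal{X}$ be the set of messages of these pairs, and fix the values of all other messages. Take the receivers in order of increasing weight. If $x_{s,r'}\in\mathcal{X}$ and $\kappa(r')\ge\kappa(r)$, then $s\sim r$, so $x_{s,r'}\notin\mathcal{K}_r$. Thus the decoder of $r$ needs only the codeword, the fixed messages and the messages decoded by earlier receivers. The codeword therefore determines all of $\mathcal{X}$, and $|\mathcal{A}_P|\ge|\mathcal{A}|^{|\mathcal{X}|}$.
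\end{proof}

\section{Optimal Index Coding for Simplex X Networks}
\label{sec3}

Let $m=L+2d-1$, so that $N=\binom m{2d}$. Take a monic polynomial $g$ of degree $m$ and put $V=\F[z]/(g)$. For $f\in V$, let $\tau(f)$ be the coefficient of $z^{m-1}$ in the representative of $f$ of degree less than $m$.

Take polynomials $\ell_{i,j}$ of degree one, for $1\le i\le d$ and $j\in\Z$. They must be coprime to $g$, and $\ell_{i,j}$ must be coprime to $\ell_{i',j'}$ whenever $i\neq i'$. Define invertible elements $\psi_r\in V$, for $r\in\Z^d$, by
\begin{equation}
\label{psi}
\psi_0=1,\qquad \psi_{r+e_i}=\ell_{i,r_i}\,\psi_r .
\end{equation}
This is consistent because the factor in direction $i$ depends only on $r_i$. For $1\le h\le d$ put
\begin{equation}
\label{assign}
u_{r,h}=z^{h-1}\psi_r,\qquad
\phi_{s,h}(f)=\tau\big(z^{h-1}\psi_s^{-1}f\big).
\end{equation}
The index code is \eqref{code} with the assignment \eqref{assign}.

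\begin{theorem}
\label{thm1}
The $(d,L)$ simplex X network has a scalar linear index code of length $N$ in each of the following cases.
\begin{itemize}
\item[(i)] On every finite part of $\Z^d$, over every field with at least $d$ elements.
\item[(ii)] On every torus with all $M_i\ge L+2d-1$, over some finite field of any prescribed prime characteristic, and over $\mathbb{C}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}
\label{thm2}
On every torus with all $M_i\ge L+2d-1$, the symmetric capacity of the $(d,L)$ simplex X network is
\begin{equation}
C=\binom{L+2d-1}{2d}^{-1}.
\end{equation}
The same holds on every finite part of $\Z^d$ that contains the sources $-\Delta$ and the receivers $\Delta$.
\end{theorem}
\begin{proof}
Theorem \ref{thm1} gives $\beta\le N$. For $a\in\Delta$, give weight $|a|$ to the source $-a$ and to the receiver $a$. Give infinite weight to all other nodes. This is well defined on the torus because $M_i\ge L$. If $|a|+|a'|\le L-1$, then $a+a'\in\Delta$, so receiver $a'$ hears source $-a$. The number of vectors $(a,a')\in\N^{2d}$ with $|a|+|a'|\le L-1$ is $N$. Lemma \ref{lemma3} gives $\beta\ge N$.
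\end{proof}

\begin{remark}
For $d=1$ and $M\ge L+1$, AIR matrices give an optimal code over every field. Let $P_r$ be row $r$ of the $M\times(L+1)$ AIR matrix, and let $Q_s$ be a nonzero functional that vanishes on $P_s,\ldots,P_{s+L-1}$. Then (A1) and (A2) hold. For $r-L<s'\le s\le r$, the value $Q_s(P_{s'+L})$ is zero if $s'<s$ and nonzero if $s'=s$. This gives (A3).
\end{remark}

\begin{remark}
Theorem \ref{thm2} also gives the symmetric degrees of freedom (DoF) of the wireless network in the model of \cite{TIM}, where the nonzero channel gains $h_{r,s}$ are constant and unknown to the sources. Each source sends its own part of \eqref{code}, taken over $\mathbb{C}$, in $N$ time slots. As in \eqref{decode}, receiver $r$ obtains $\sum_s h_{r,s}x_{s,r}Q_s$ plus noise. So $1/N$ DoF per message are achievable. This is optimal because the DoF region is contained in the index coding capacity region \cite{TIM}.
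\end{remark}

\begin{example}
\label{ex1}
Let $d=L=2$ and $M_1=M_2=5$. Each source serves three mutually adjacent hexagonal cells. There are $75$ messages, and the capacity is $1/5$. Take $V=\F_5[z]/(z^5)$, $A=1-z$, $B=1+z$ and $\psi_r=A^{r_1}B^{r_2}$. Then $A^5=B^5=1$. Identify alternating $4$-linear forms on $V$ with elements of $V$. Up to scaling of the messages, the codeword is
\begin{equation*}
c=\sum_s\psi_s\,\big(AB\,x_{s,s}+B\,x_{s,s+e_1}+A\,x_{s,s+e_2}\big).
\end{equation*}
Receiver $r$ removes its side-information and multiplies by $AB\psi_r^{-1}$. Table \ref{table1} gives the resulting coefficients. The receiver decodes its three messages by taking the coefficient of $z^4$, the value at $z=1$ and the value at $z=-1$.

The six interfering messages lie along three directions. These span only two dimensions, because $\psi_{r+e_1}+\psi_{r+e_2}=2\psi_r$. Lattice maps with such three-term relations are known as Desargues maps \cite{Dol}.
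\end{example}

\begin{table}[ht]
\centering
\setlength\extrarowheight{2pt}
\begin{tabular}{|c|c|c|}
\hline
Source & Wanted message & Interfering messages\\
\hline
$r$ & $A^2B^2$ & $AB^2,\ A^2B$\\
\hline
$r-e_1$ & $B^2$ & $AB^2,\ AB$\\
\hline
$r-e_2$ & $A^2$ & $A^2B,\ AB$\\
\hline
\end{tabular}
\vspace{5pt}
\caption{Coefficients seen by receiver $r$ in Example \ref{ex1}.}
\label{table1}
\end{table}

\begin{example}
Let $d=2$, $L=6$ and $M_1=M_2=9$. There are $1701$ messages. Each receiver wants $21$ of them and sees $420$ others as interference. The choice $\psi_r=(1-z)^{r_1}(1+z)^{r_2}$ in $\F_3[z]/(z^9)$ gives a ternary code of length $126$, and the capacity is $1/126$.
\end{example}

We next compare the capacity with coloring schemes. Call a set $I$ of messages \emph{interference-free} if $s\not\sim r'$ for any two different messages $x_{s,r},x_{s',r'}\in I$. A \emph{weighting} assigns numbers $w_I\ge0$ to these sets so that $\sum_{I\ni x}w_I=1$ for every message $x$. Define
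\begin{equation}
\label{chi}
\chi=\min_w\sum_I w_I,\qquad
\chi_{\mathrm{loc}}=\min_w\max_r\sum_{I\not\subseteq\mathcal{K}_r}w_I .
\end{equation}
Then $\chi$ is the best broadcast rate of orthogonal access. The quantity $\chi_{\mathrm{loc}}$ is the fractional local chromatic number of \cite{SDL}. It is achieved by aligning the messages of each $I$ and then applying an MDS code, so $\beta\le\chi_{\mathrm{loc}}\le\chi$.

\begin{theorem}
\label{thm3}
For every $d\ge2$ there are constants $c_d>1$ and $L_d$ such that, on every torus with all $M_i\ge L$, the $(d,L)$ simplex X network satisfies
\begin{itemize}
\item[(i)] $\chi\ge c_dN$ if $L\ge2$;
\item[(ii)] $\chi_{\mathrm{loc}}\ge c_dN$ if $L\ge L_d$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Finally we consider nodes that are not on a lattice. Let $\Gamma\subset\R^d$ be a compact convex set of positive volume that contains $0$, and let $\Omega$ be a cube that contains $\Gamma$ and $-\Gamma$. Consider a sequence of finite X networks with all nodes in $\Omega$, in which $s\sim r$ if and only if $r-s\in\Gamma$. Let $\sigma$ and $\rho$ be the numbers of sources and of receivers divided by $\vol(\Omega)$. The sequence is \emph{equidistributed} if the counting measures of the sources and of the receivers, divided by $\sigma$ and $\rho$ respectively, converge weakly to Lebesgue measure on $\Omega$. Growing samples of independent uniform points have this property almost surely.

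\begin{theorem}
\label{thm4}
For every equidistributed sequence and every simplex $T\supseteq\Gamma$,
\begin{equation*}
\frac{\vol(\Gamma)^2}{\binom{2d}{d}}\le\liminf\frac{\beta}{\sigma\rho}
\le\limsup\frac{\beta}{\sigma\rho}\le\frac{\vol(T)^2}{\binom{2d}{d}} .
\end{equation*}
In particular, if $\Gamma$ is a simplex, then
\begin{equation*}
C=(1+o(1))\,\frac{\binom{2d}{d}}{\sigma\rho\vol(\Gamma)^2}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
A receiver far from the boundary lacks about $\sigma\rho\vol(\Gamma)^2$ messages, and an MDS code sends that many symbols. With simplex coverage, the optimal code gains a factor $\binom{2d}{d}$ over it: $2$ on the line, $6$ in the plane and $20$ in space. If $\Gamma$ is a circular sector of angle $60^\circ$ and $T$ is the circumscribed equilateral triangle, the two bounds differ by the factor $12/\pi^2<1.22$.
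\end{remark}

\section{Discussion}
\label{sec4}
We found the symmetric capacity of simplex X networks of every dimension and range, on all rectangular tori with sides at least $L+2d-1$. The following questions remain open.
\begin{itemize}
\item Is the lower bound on $\beta$ in Theorem \ref{thm4} tight for any convex region other than a simplex, such as a square, a hexagon or a disk?
\item What is the capacity for $d\ge2$ when some side satisfies $L\le M_i\le L+2d-2$?
\item The proof of Theorem \ref{thm3} uses compactness and gives no explicit $c_d$. How large is the loss of orthogonal access in the plane, and is it unbounded as $d$ and $L$ grow?
\end{itemize}

\section*{APPENDIX A}
\subsection*{Proof of Lemma \ref{lemma2}}
Consider the linear map from $\bigwedge^d\F[z]$ to $\F[z_1,\ldots,z_d]$ that sends $f_1\wedge\cdots\wedge f_d$ to $\det[f_h(z_l)]$. It sends the element indexed by $a$ to the Vandermonde determinant times
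\begin{equation*}
\Pi_a=\pi_a(z_1)\pi_a(z_2)\cdots\pi_a(z_d).
\end{equation*}
It suffices to prove that the polynomials $\Pi_a$ are linearly independent. We use induction on $d$. For $d=0$ there is only the constant $1$.

Suppose that $\sum_a\lambda_a\Pi_a=0$ is a nontrivial relation. Let $t$ be the least value of $a_d$ among the indices with $\lambda_a\ne0$. Divide the relation by the common factor $\prod_{l=1}^d\prod_{j<t}\ell_{d,j}(z_l)$. Then set $z_d=\xi$, where $\xi$ is the root of $\ell_{d,t}$. All terms with $a_d>t$ vanish, and we are left with
\begin{equation*}
\sum_{a'\in\N^{d-1}}\lambda_{(a',t)}\,\pi_{a'}(\xi)\,
\pi_{a'}(z_1)\cdots\pi_{a'}(z_{d-1})=0 .
\end{equation*}
Here $\pi_{a'}$ contains only factors $\ell_{i,j}$ with $i<d$, so $\pi_{a'}(\xi)\ne0$. By induction every $\lambda_{(a',t)}$ is zero. This contradicts the choice of $t$. \qed

\section*{APPENDIX B}
\subsection*{Proof of Theorem \ref{thm1}}
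We first show that \eqref{assign} is admissible on the whole lattice. By \eqref{psi}, for $a\in\N^d$ we have
\begin{align}
\label{fwd}
\psi_s^{-1}\psi_{s+a}&=\prod_{i=1}^d\prod_{j=0}^{a_i-1}\ell_{i,s_i+j},\\
\label{bwd}
\psi_r\,\psi_{r-a}^{-1}&=\prod_{i=1}^d\prod_{j=0}^{a_i-1}\ell_{i,r_i-1-j}.
\end{align}
For fixed $s$, the right side of \eqref{fwd} is a family $\pi_a$ as in Lemma \ref{lemma2}. The same is true of \eqref{bwd} for fixed $r$.

If $a\in\Delta$ and $h\le d$, then $z^{h-1}\pi_a$ has degree at most $L+d-2<m$. Reduction modulo $g$ is an isomorphism from the polynomials of degree less than $m$ onto $V$. Hence the elements
\begin{equation}
\label{wedges}
\pi_a\wedge z\pi_a\wedge\cdots\wedge z^{d-1}\pi_a,\qquad a\in\Delta,
\end{equation}
are linearly independent in $\bigwedge^dV$.

\textbf{Condition (A1).} Let $r-s\in\Delta$. By \eqref{fwd}, the element $z^{h+h'-2}\psi_s^{-1}\psi_r$ is represented by a polynomial of degree at most
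\begin{equation*}
(2d-2)+(L-1)=m-2 .
\end{equation*}
So $\tau$ vanishes on it, which means $\phi_{s,h}(u_{r,h'})=0$.

\textbf{Condition (A2).} Fix $s$. Multiplication by $\psi_s^{-1}$ is a linear automorphism of $V$. By \eqref{fwd}, the induced automorphism of $\bigwedge^dV$ sends the elements $P_{s+a}$, $a\in\Delta$, to a family \eqref{wedges}. So they are independent.

\textbf{Condition (A3).} The bilinear form $(f,f')\mapsto\tau(ff')$ is nondegenerate. Indeed, if $f\neq0$ has degree $t<m$, then $\tau(z^{m-1-t}f)$ is its leading coefficient. The form therefore identifies $V^*$ with $V$, and $\phi_{s,h}$ with $z^{h-1}\psi_s^{-1}$. Fix $r$. By \eqref{bwd}, multiplication by $\psi_r$ sends the elements $Q_{r-a}$, $a\in\Delta$, to a family \eqref{wedges}. So they are independent.

It remains to choose $g$ and the $\ell_{i,j}$.

\textbf{Case (i).} Take distinct $\xi_1,\ldots,\xi_d\in\F$, and put
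\begin{equation*}
\ell_{i,j}=z-\xi_i,\qquad g=1+z^{m-d}\prod_{i=1}^d(z-\xi_i).
\end{equation*}
The coprimality conditions hold. An admissible assignment remains admissible on a finite part, so Lemma \ref{lemma1} applies.

\textbf{Case (ii).} Let $\F$ be $\mathbb{C}$ or the algebraic closure of a finite field, and put $g=z^m$. Choose nonzero $\gamma_1,\ldots,\gamma_d\in\F$, one after another, so that the polynomials $1-\gamma_iz^{M_i}$ are pairwise coprime. At each step only finitely many values are excluded. Write
\begin{equation*}
1-\gamma_iz^{M_i}=\ell_{i,0}\,\ell_{i,1}\cdots\ell_{i,M_i-1}
\end{equation*}
with factors of degree one, possibly repeated, and put $\ell_{i,j+M_i}=\ell_{i,j}$. The coprimality conditions hold.

Since $M_i\ge m$, the product of any $M_i$ consecutive factors in direction $i$ equals $1$ in $V$. Hence $\psi_{r+M_ie_i}=\psi_r$, and \eqref{assign} is defined on the torus. Since $M_i\ge L$, the neighbors of a node of the torus correspond bijectively to the neighbors of any of its lifts. So (A1)--(A3) hold on the torus. In positive characteristic, the finitely many coefficients of the $\ell_{i,j}$ lie in a finite subfield, and we work over that subfield. Lemma \ref{lemma1} gives a code of length $\binom m{2d}=N$. \qed

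\section*{APPENDIX C}
The proof of Theorem \ref{thm3} represents messages by boxes in $\R^{d+1}$. The projections of the boxes of an interference-free set form a packing. A coloring of cost close to $N$ would make these packings nearly tile, and this is impossible near a box with unequal sides.

Index the coordinates of $\R^{d+1}$ by $0,\ldots,d$. Call $|x|$ the \emph{level} of $x$. Let $\one$ be the all-one vector, and write $x<x'$ if the inequality is strict in every coordinate. A \emph{box} is a set $B=[p,q]=\prod_l[p_l,q_l]$ with $p<q$, and its \emph{shape} is $b=q-p$. A family of boxes is \emph{separated} if $p<q'$ never holds for two different members $[p,q]$ and $[p',q']$.

A \emph{line} always means a line parallel to $\one$. We identify it with its point in the hyperplane $E$ of level $0$, and we measure volume in $E$ in the coordinates $1,\ldots,d$. The \emph{shadow} of a box is the set of lines that meet it. In a separated family the shadows have disjoint interiors, and hence so do the boxes. Indeed, if a line contains interior points $x\le x'$ of $[p,q]$ and $[p',q']$ respectively, then $p<q'$.

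A box of a family is \emph{surrounded} if, for each of its points $x$ other than the upper corner, every line sufficiently close to $x$ meets some box of the family.

\begin{lemma}
\label{lemma4}
Let $d\ge2$. Consider a finite separated family of boxes whose lower corners have level $0$ and whose upper corners have level $1$. Let $B$ be a member, with shape $b$. If all members that intersect $B$, including $B$, are surrounded, then $b_1=b_2$.
\end{lemma}
\begin{proof}
Let $B=[p,q]$ be any surrounded member and let $i\ne j$. Put
\begin{equation*}
F=\{x\in B:\ x_i=q_i,\ x_j=p_j\},
\end{equation*}
and let $F^\circ$ be the relative interior of this face.

\emph{Every $x\in F^\circ$ lies in another member.} For $\epsilon>0$, the line $x+\epsilon(e_i-e_j)+t\one$, $t\in\R$, misses $B$. Its points with $t>\epsilon$ are $>p$, and its points with $t<-\epsilon$ are $<q$. By separation, none of these points lies in another member. For small $\epsilon$ the line meets some member, so it does so with $|t|\le\epsilon$. Let $\epsilon\to0$. Since the family is finite, $x$ lies in a member other than $B$.

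\emph{This member is unique and contains $F$.} Let $B'=[p',q']\ne B$ be a member containing a point $x\in F^\circ$. Then $p_l<x_l\le q'_l$ for all $l\ne j$, and $p'_l\le x_l<q_l$ for all $l\ne i$. Separation forces
\begin{equation}
\label{touch}
q'_j=p_j,\qquad p'_i=q_i .
\end{equation}
Let $B''=[p'',q'']\neq B$ be a member containing a point of $F^\circ$ that exceeds $x$ in every coordinate $l\ne i,j$. Then $p'_l<q''_l$ for these $l$. By \eqref{touch} for both boxes, the same holds for $l=i,j$. Hence $B'=B''$. Any two points of $F^\circ$ are exceeded in this way by a common third point. So exactly one other member $B'$ meets $F^\circ$, and it contains $F$.

\emph{If $B'$ is also surrounded, it is determined by $B$.} By \eqref{touch}, $F$ is contained in the face
\begin{equation*}
F'=\{x\in B':\ x_j=q'_j,\ x_i=p'_i\},
\end{equation*}
which has the same dimension. So $B$ meets the relative interior of $F'$. The previous steps, applied to $B'$, give $F'\subseteq B$, and thus $F'=F$. Therefore $B'$ has the same intervals as $B$ in all coordinates $l\ne i,j$. Since $|p'|=|p|$ and $|q'|=|q|$, its intervals in the coordinates $i$ and $j$ are $[q_i,q_i+b_j]$ and $[p_j-b_i,p_j]$.

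Now let $B$ be as in the lemma, and take $(i,j)=(0,1)$ and $(0,2)$. The family contains the surrounded boxes
\begin{align*}
B^{1}&=[q_0,q_0+b_1]\times[p_1-b_0,p_1]\times[p_2,q_2]\times\cdots,\\
B^{2}&=[q_0,q_0+b_2]\times[p_1,q_1]\times[p_2-b_0,p_2]\times\cdots,
\end{align*}
where the remaining intervals are those of $B$. The box $B^2$ meets the relative interior of the face $x_1=p_1$, $x_2=p_2$ of $B^1$. Apply the steps above to $B^1$ with $(i,j)=(1,2)$. They show that $B^1$ and $B^2$ have the same interval in coordinate $0$. Hence $b_1=b_2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}
Fix $d\ge2$ and suppose that (i) or (ii) fails. Then there is a sequence of networks and weightings whose cost in \eqref{chi} is at most $(1+\varepsilon)N$, with $\varepsilon>0$ and $\varepsilon\to0$. In case (i) all $L\ge2$, and in case (ii) $L\to\infty$.

\textbf{Step 1: messages as boxes.} Put $H=L+d$. For a source $s$ and a receiver $r$ in $\Z^d$ define
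\begin{align*}
p(s)&=(-|s|,\,s_1,\ldots,s_d),\\
q(r)&=(L-|r|,\,r_1+1,\ldots,r_d+1).
\end{align*}
These points have levels $0$ and $H$, and $s\sim r$ if and only if $p(s)<q(r)$. The message $x_{s,r}$ gives the box $[p(s),q(r)]$. The shapes that occur are all $n=\binom{H-1}{d}$ positive integer vectors of level $H$.

Lift an interference-free set $I$ periodically to $\Z^d$. Its boxes are separated. To see this, suppose that $s\sim r'$ for two lifted messages $x_{s,r}$ and $x_{s',r'}$. They are then lifts of the same message. Since $M_i\ge L$, this gives $r=r'$ and $s=s'$.

The shadow of a box is tiled by the projections of its $d+1$ upper facets. A unit facet projects to a set of volume $1/(d+1)$. So the shadow of a box of shape $b$ has volume $\frac1{d+1}\sum_i\prod_{l\ne i}b_l$. The set of shapes is invariant under permutations of the coordinates. Hence the sum of these volumes over all shapes is
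\begin{equation}
\label{total}
\sum_{a\in\Delta}\prod_{l=1}^d(a_l+1)=N .
\end{equation}
The equality holds because the left side counts the pairs $(a',a'')\in\N^{2d}$ with $a'+a''\in\Delta$.

\textbf{Step 2: the receiver of a line.} Almost every line passes through a sequence of unit lattice cubes whose lower corners increase by one unit vector at a time. Exactly one of these corners has level $L-1$. Its cube is $[q(r)-\one,q(r)]$ for a unique $r$, which we call the receiver of the line. This receiver hears $s$ in each of two situations.
\begin{itemize}
\item[(R1)] The line meets the box of a message of $s$. It then passes through a cube whose lower corner is $\ge p(s)$ and has level at most $L-1$. So $q(r)-\one\ge p(s)$.
\item[(R2)] The point of the line at level $H$ is $\ge p(s)+2\cdot\one$. That point is $\le q(r)+\one$, so again $q(r)-\one\ge p(s)$.
\end{itemize}
Let $Z$ be the union of the shadows of the boxes of $I$. In case (i) put $Z^+=E$. In case (ii) let $Z^+$ be the set of lines whose receiver hears the source of some message of $I$. By (R1), $Z\subseteq Z^+$ up to a null set.

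\textbf{Step 3: averaging.} Define a finite measure $\mu$ on separated families as follows. Take $I$ with mass $w_I/N$. Translate its boxes, together with $Z$ and $Z^+$, by a vector of $E$ that is uniform modulo the periods. Then scale everything by $1/H$. The corners now have levels $0$ and $1$.

Every message has total weight one. So, for each shape, the number of boxes of that shape with lower corner in a set $W\subset E$ has $\mu$-integral $H^d\vol(W)/N$. The shadows have disjoint interiors, so \eqref{total} gives $\mu(y\in Z)=1$ for every $y\in E$. The bound on the cost gives $\mu(y\in Z^+)\le1+\varepsilon$. Hence
\begin{equation}
\label{gap}
\int\vol\big((W\cap Z^+)\setminus Z\big)\,d\mu\le\varepsilon\vol(W).
\end{equation}

Put $W_t=\{y\in E:\|y\|_\infty\le t\}$. For constants $\alpha,\delta>0$ consider three conditions on the scaled family.
\begin{itemize}
\item[(a)] Some box with lower corner in $W_1$ has all sides at least $\alpha$ and has $b_1-b_2\ge\alpha$.
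\item[(b)] Every box with lower corner in $W_5$ has all sides at least $\delta$.
\item[(c)] $\vol((W_4\cap Z^+)\setminus Z)\le\sqrt\varepsilon$.
\end{itemize}
All constants below depend only on $d$. Note that $nH^d/N$ lies between two positive constants.

For every $L\ge2$ some shape has $b_1>b_2$. As $L\to\infty$, the scaled shapes become uniformly distributed in a simplex. So we can choose $\alpha$ such that, for every $L\ge2$, at least $\alpha n$ shapes satisfy the inequalities in (a). The number of boxes as in (a) then has $\mu$-integral at least a positive constant. This number is also bounded, since these boxes have disjoint interiors and volume at least $\alpha^{d+1}$. Hence (a) holds on a set whose measure is at least a positive constant.

At most $\binom{H-2}{d-1}\le2dn/H$ shapes have a prescribed value in a given coordinate. Thus at most $2d(d+1)\delta n$ scaled shapes have a side less than $\delta$, and (b) fails on a set of measure $O(\delta)$. By \eqref{gap}, (c) fails on a set of measure $O(\sqrt\varepsilon)$. Fix $\delta$ small enough. Then, for all small $\varepsilon$, some family satisfies (a), (b) and (c).

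\textbf{Step 4: the limit.} From each such family keep the boxes with lower corner in $W_5$. The shadow of a box lies within $\|\cdot\|_\infty$-distance $1$ of its lower corner, so we keep all boxes whose shadows meet $W_4$. By (b), their number is bounded. Along a subsequence they converge to a finite family $\mathcal{B}$ of boxes with all sides at least $\delta$. This family is separated, because $p<q'$ is an open condition. By (a), it contains a box $B$ with lower corner in $W_1$ and $b_1\neq b_2$.

Let $O$ be the set of lines in the interior of $W_4$ whose point at level $1$ is $>p$ for some $[p,q]\in\mathcal{B}$. This set is open. Every compact subset of $O$ is eventually contained in $Z^+$, up to a null set. This is trivial in case (i), and in case (ii) it follows from (R2) and $2/H\to0$. By (c), the shadows of $\mathcal{B}$ cover almost all of $O$. Their union is closed, so they cover $O$.

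Let $B'\in\mathcal{B}$ intersect $B$. Its lower corner lies in $W_2$, so its shadow lies in $W_3$. A point of $B'$ other than the upper corner has level less than $1$, so its line belongs to $O$. Thus $B'$ is surrounded. Lemma \ref{lemma4} now gives $b_1=b_2$, a contradiction. \qed

\section*{APPENDIX D}
\subsection*{Proof of Theorem \ref{thm4}}
\textbf{Lower bound.} Put $\gamma(x)=\inf\{t\ge0:x\in t\Gamma\}$. By convexity, $\gamma(-s)+\gamma(r)\le1$ implies $r-s\in\Gamma$. By Lemma \ref{lemma3}, $\beta$ is at least the number of source--receiver pairs in the set
\begin{equation*}
\{(s,r):\gamma(-s)+\gamma(r)\le1\}\subseteq\Omega\times\Omega .
\end{equation*}
This set is convex, so its boundary is null. Its volume is
\begin{equation*}
\vol(\Gamma)^2\int_0^1 d\,t^{d-1}(1-t)^d\,\mathrm{d}t
=\frac{\vol(\Gamma)^2}{\binom{2d}{d}} .
\end{equation*}
Equidistribution gives the lower bound.

\textbf{Upper bound.} Write $T=t_0+\mathbf{A}T_0$, where $T_0=\{x\ge0:|x|\le1\}$ and $\mathbf{A}$ is an invertible matrix. Fix an integer $k\ge1$, and map the nodes to $\Z^d$ by
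\begin{equation*}
s\mapsto\lfloor k\mathbf{A}^{-1}s\rfloor,\qquad
r\mapsto\lfloor k\mathbf{A}^{-1}(r-t_0)\rfloor ,
\end{equation*}
rounding each coordinate down. If $s\sim r$, then $r-s\in T$. The image of $r$ minus the image of $s$ is then a vector $a\in\N^d$ with $|a|<k+d$. So connected pairs are mapped to connected pairs of the $(d,k+d)$ simplex X network.

The fibers of these maps are parallelepipeds of volume $v=d!\vol(T)/k^d$, and only finitely many of them meet $\Omega$. By equidistribution, the sources can be split into at most $(1+o(1))\sigma v$ classes, on each of which the map is injective. Likewise the receivers can be split into at most $(1+o(1))\rho v$ such classes.

For each source class and each receiver class, encode the messages between them by Theorem \ref{thm1}(i), setting absent lattice messages to zero. Every receiver has the side-information that this code requires. Indeed, a source that it does not hear in the lattice is not heard in the original network either. Therefore
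\begin{equation*}
\limsup\frac{\beta}{\sigma\rho}\le
\frac{(d!)^2\vol(T)^2}{k^{2d}}\binom{k+3d-1}{2d}.
\end{equation*}
As $k\to\infty$, the right side tends to $\vol(T)^2/\binom{2d}{d}$. \qed

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{MCJ} H. Maleki, V. R. Cadambe and S. A. Jafar, ``Index coding -- an interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1205.1483.

\bibitem{TIM} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1301.3106.

\bibitem{VaR} M. B. Vaddi and B. S. Rajan, ``Capacity of some index coding problems with symmetric neighboring interference,'' arXiv:1705.05060, 2017.

\bibitem{RK1} K. S. Reddy and N. Karamchandani, ``Rate-memory trade-off for multi-access coded caching with uncoded placement,'' arXiv:1909.01756, 2019.

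\bibitem{RK2} K. S. Reddy and N. Karamchandani, ``Structured index coding problem and multi-access coded caching,'' arXiv:2012.04705, 2020.

\bibitem{WWCC} K. Wan, H. Wei, M. Cheng and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006, 2026.

\bibitem{CBIA} S. A. Jafar, ``Elements of cellular blind interference alignment -- aligned frequency reuse, wireless index coding and interference diversity,'' arXiv:1203.2384, 2012.

\bibitem{YSJG} X. Yi, H. Sun, S. A. Jafar and D. Gesbert, ``TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{VaR3} M. B. Vaddi and B. S. Rajan, ``Low-complexity decoding for symmetric, neighboring and consecutive side-information index coding problems,'' arXiv:1705.03192, 2017.

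\bibitem{SZG} C. Shangguan, Y. Zhang and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{Lov} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, Academic Press, 1977.

\bibitem{LG} S. Lodha and R. Goldman, ``Change of basis algorithms for surfaces in CAGD,'' \emph{Comput. Aided Geom. Design}, vol. 12, 1995.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{Dol} A. Doliwa, ``Desargues maps and the Hirota--Miwa equation,'' \emph{Proc. R. Soc. A}, vol. 466, 2010.

\bibitem{SDL} K. Shanmugam, A. G. Dimakis and M. Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013.
\end{thebibliography}

\end{document}
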